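# SIZE-INDEPENDENT APPROXIMATION OF POLARIZED COMMUNITIES VIA SIGNED DEGENERACY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the 2-POLARIZED-COMMUNITIES (2PC) problem, one looks for two groups of nodes of a signed graph that are friendly inside and hostile across. Its variants score such a pair by the average net degree balance of its nodes, by the minimum, or by a mean in between. The known worst-case approximation ratios grow with the number of nodes. In a large enough network, they promise nothing better than a single edge.

We give a guarantee that depends on the optimum alone. If some pair has average balance OPT, a deterministic polynomial-time algorithm finds a pair in which *every* node has balance $\Omega(\mathrm{OPT}^{1/19})$. This follows from an approximate min–max theorem: up to a polynomial change of parameters, a signed graph has no polarized core exactly when it is a degenerate perturbation of a system of antagonistic cliques with few cliques per node. We also prove two limits, assuming $\mathbf P\ne\mathbf{NP}$. The exponent cannot exceed $1/3$. With integer edge weights between $-8$ and $8$, no guarantee that grows with OPT exists at all.

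## 1 INTRODUCTION

A dispute on a social platform often involves a small share of its users. They form two camps, support their own side and attack the other, while everyone else stays out. *Signed graphs* record support and attack as positive and negative edges. The 2PC problem (Bonchi et al., 2019) asks for the two camps and lets the remaining nodes stay neutral.

Each selected node has a *net degree balance*: the number of its edges that fit the division into camps, minus the number that do not. The 2PC objective is the average of these scores (Gullo et al., 2026). Anonymous (2027) replaces the average by an exponential mean with parameter $p$. The resulting problem, P-MEAN-2PC, is 2PC at $p=0$. At $p=-\infty$ it is CORE-2PC, which maximizes the smallest score. That paper gives an additive guarantee for $p>0$, proposes peeling algorithms, and leaves guarantees for those algorithms open.

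On unsigned graphs, peeling works because of a duality. Either the graph has a subgraph of minimum degree above $k$, or its nodes can be ordered so that each has at most $k$ later neighbors. The size of the graph plays no role. On signed graphs, both natural substitutes for this certificate fail. An all-negative clique on $n$ nodes has degeneracy $n-1$, yet its optimum is $1$. A star has largest eigenvalue $\sqrt{n-1}$, yet its optimum is below $2$. The best published approximation ratio is $\tilde O(n^{1/3})$ (Bhaskara et al., 2012), which says nothing when the optimum is below $n^{1/3}$. This leaves a basic question: *if a network contains a very polarized pair, can one efficiently find even a moderately polarized one?*

We show that one can, by establishing the missing duality.

**Contributions.**

- We introduce *signed degeneracy*, an upper bound on the optimum with an easily checked certificate. We prove that it is polynomially equivalent to the optimum of CORE-2PC on every signed graph (Theorem 1).
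- We design a deterministic peeling algorithm that outputs both a solution and a certificate. The solution has value $\Omega(\mathrm{OPT}^{1/19})$ for all $p\in[-\infty,0]$ simultaneously (Corollary 1).
- We show that a polynomial loss is necessary. Reaching a large constant times $\mathrm{OPT}^{1/3}$ is **NP**-hard, so even a square-root guarantee is out of reach (Theorem 2).
- We show that unit weights are essential. With integer weights in $[-8,8]$, it is **NP**-hard to find a pair of value above $21$, however large a constant optimum is promised (Theorem 3).

We know of no earlier unbounded guarantee in terms of the optimum alone. We do not determine the best exponent, and our constants are too large for direct practical use. All proofs are in the ***Appendix***.

## 2 RELATED WORK

**Polarized community detection.** Bonchi et al. (2019) obtain an $O(\sqrt n)$-approximation by rounding an eigenvector. With real weights, 2PC is the QP-Ratio problem of Bhaskara et al. (2012). Besides the $\tilde O(n^{1/3})$ ratio, they give a better bound when the optimum is comparable to the maximum degree. They also prove APX-hardness, and exclude constant ratios under an average-case hypothesis. The additive guarantee of Gullo et al. (2026) assumes that the initial bipartition already agrees with an optimal solution.

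**Dense subgraphs and generalized means.** On unsigned graphs, peeling maximizes the minimum degree exactly and the average degree within a factor of two (Charikar, 2000). The same factor holds for the intermediate power means of Veldt et al. (2021); see Chandrasekaran et al. (2024). Theorem 1 is a signed counterpart of the duality behind these results.

**Graphs with a one-sided eigenvalue bound.** The closest structural results assume a bound on the smallest eigenvalue, which becomes a bound on the largest when all signs are reversed. Hoffman (1973) and Kim et al. (2016) show that such graphs are built from near-cliques, and Cao et al. (2026) treat signed graphs. For unsigned graphs, Balla et al. (2025) derive a large clique from a small maximum cut. Jin et al. (2025) obtain polynomial bounds, with later improvements by Yip (2026) and in arXiv:2612.45635. Our Lemma 3 adapts the three-phase argument of Jin et al. to signed graphs; its last phase goes back to Räty et al. (2023). Lemma 2 is due to Janzer et al. (2026).

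These results do not bound polarity. Low polarity gives an eigenvalue bound only after a constant fraction of the nodes is discarded, and the optimal pair may depend on those nodes. Our main task is to build one clique system that accounts for all nodes and has small error on every subset.

## 3 PRELIMINARIES

**Signed graphs and polarity.** Let $G$ be a signed graph on node set $V$. Its adjacency matrix $A\in\{-1,0,1\}^{V\times V}$ is symmetric with zero diagonal. We write $A_U$ for the principal submatrix on $U$, and $N(v)$ for the neighbors of $v$ of either sign. The *density* of $U$ is $\alpha(U)=|U|^{-2}\sum_{u,v\in U}|A_{uv}|$. A *negative clique* is a set whose pairs are all negative edges.

A *solution* is a nonzero vector $x\in\{-1,0,1\}^V$, whose signs indicate the two communities. A selected node $u$ has net degree balance $d^\pm_x(u)=x_u(Ax)_u$. Following Anonymous (2027), define

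$$E_p(x)=\frac1p\log\Big(\frac1{\|x\|_1}\sum_{u:\,x_u\ne0}e^{p\,d_x^\pm(u)}\Big).$$

The limit $E_0(x)=x^\top Ax/\|x\|_1$ is the *polarity*, and the limit $E_{-\infty}(x)$ is the smallest balance. Let $\mathrm{OPT}_p$ be the maximum of $E_p$. For $p\le0$ we have $E_{-\infty}\le E_p\le E_0$.

**Witnesses.** For $t>0$, a *$t$-witness* is a vector $x\in[-1,1]^V$ with $x^\top Ax>t\|x\|_1$. The following standard fact also holds with edge weights.

**Lemma 1.** *A $t$-witness can be turned in polynomial time into a solution with $E_{-\infty}>t/2$. In particular, $\mathrm{OPT}_{-\infty}\ge\mathrm{OPT}_0/2$.*

*Switching* a node negates its row and column of $A$. It maps witnesses to witnesses.

## 4 PROBLEM DEFINITION AND COMPLEXITY RESULTS

We want a certificate that no pair is strongly polarized. Two kinds of structure have low polarity for evident reasons. Sparse graphs have too few edges. A negative clique, possibly switched, has off-diagonal entries $-z(u)z(v)$ for a vector $z$, so it contributes essentially minus a square. Our certificate combines the two.

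**Definition 1 (Signed degeneracy).** *A* certificate *consists of vectors $z_1,z_2,\ldots\in\{-1,0,1\}^V$ and an ordering of $V$. Its* residual *is the zero-diagonal matrix with entries $R_{uv}=A_{uv}+\sum_i z_i(u)z_i(v)$ for $u\ne v$. Its* width *is*

$$\max_{v\in V}\Big(\sum_i z_i(v)^2+2\sum_{u\text{ after }v}|R_{uv}|\Big).$$

*The* signed degeneracy *$\kappa(G)$ is the smallest width of a certificate.*

Every solution $x$ satisfies

$$x^\top Ax=x^\top Rx+\sum_v x_v^2\sum_i z_i(v)^2-\sum_i\langle z_i,x\rangle^2\le \text{width}\cdot\|x\|_1 .\tag{1}$$

Hence $\mathrm{OPT}_0\le\kappa(G)$. If all edges are positive, $\kappa(G)$ lies between the ordinary degeneracy and twice that number. Our main result is that the bound is always polynomially tight.

**Theorem 1.** *There are an absolute constant $C$ and a deterministic polynomial-time algorithm with the following property. Given a signed graph with at least one edge, it returns a solution with $E_{-\infty}=k\ge1$ and a certificate of width at most $Ck^{19}$. In particular,*

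$$\mathrm{OPT}_{-\infty}\le\mathrm{OPT}_0\le\kappa(G)\le C\cdot\mathrm{OPT}_{-\infty}^{19}.$$

Since $E_p\ge k$ and $\mathrm{OPT}_p\le Ck^{19}$ for $p\le 0$, we obtain the following.

**Corollary 1.** *The returned solution satisfies $E_p\ge(\mathrm{OPT}_p/C)^{1/19}$ for every $p\in[-\infty,0]$.*

For all-negative graphs, the proof gives an inverse theorem for maximum cuts.

**Corollary 2.** *Let $s\ge1$. Suppose that in an unsigned graph, every induced subgraph with $n'$ nodes and $m'$ edges has maximum cut at most $m'/2+sn'$. Then changing an $O(s^{19})$-degenerate set of pairs turns the graph into a union of cliques in which each node lies in $O(s)$ cliques.*

We next bound the exponent from the other side.

**Theorem 2.** *For every prime power $q\ge31$, it is **NP**-hard to distinguish signed graphs with $\mathrm{OPT}_{-\infty}\ge q^3/7$ from signed graphs with $\mathrm{OPT}_0\le35q$.*

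Thus, for every $p\le0$, it is **NP**-hard to reach $70\cdot\mathrm{OPT}_p^{1/3}$ on instances with large optimum. Small weights make the problem much harder.

**Theorem 3.** *Allow integer edge weights in $[-8,8]$. For every integer $k>21$, it is **NP**-hard to distinguish $\mathrm{OPT}_{-\infty}\ge k$ from $\mathrm{OPT}_0\le21$.*

Any proof of Theorem 1 must therefore use that the entries of $A$ are $0$ or $\pm1$. Ours uses that $A$ equals its own entrywise cube.

## 5 ALGORITHMS

The peeling methods of Gullo et al. (2026) and Anonymous (2027) fix the side of every node using the leading eigenvector, and afterwards only delete nodes. No deletion rule can then give a size-independent guarantee.

**Example 1.** Take the disjoint union of a positive star with $k^2+1$ leaves and an all-negative $K_{k,k}$. The second component shows that $\mathrm{OPT}_{-\infty}\ge k$. The leading eigenvector vanishes on that component, so all its nodes are put on one side. Every solution reachable by deletions has polarity below $2$. □

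**Setup.** Fix an integer $t\ge1$. We look for a $t$-witness or a certificate of width $O(t^{19})$. Set

$$\tau=C_0t,\qquad a=\tau^6,$$

where $C_0$ is a sufficiently large absolute integer. In the proofs of Lemmas 3–5, hidden constants do not depend on $C_0$.

A statement holds *barring a witness* if any sets that violate it can be turned into a $t$-witness in polynomial time. The algorithm applies such statements only to sets it has computed, and stops when one fails.

**Finding negative cliques.** We first pass from polarity to eigenvalues on half of the nodes, and then from eigenvalues to cliques.

**Lemma 2 (Janzer et al., 2026).** *Given $U\subseteq V$, one can find in polynomial time a $t$-witness or a set $J\subseteq U$ with $|J|\ge|U|/2$ and $A_J\preceq3tI$.*

**Lemma 3.** *If $|S|=\tau^{15}$, $A_S\preceq\tau I$ and $\alpha(S)\ge1/\tau$, then a negative clique of $\tau^7$ nodes in $S$ can be found in polynomial time.*

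**Extending cliques to feuds.** Such a clique may be a tiny part of a structure that reaches far outside $J$. We recover that structure by comparing every node of the graph with the clique.

**Definition 2 (Feud).** *Let $K$ be a negative clique of $\tau^7$ nodes. Put $z(v)=1$ on $K$. For $v\notin K$, let $z(v)$ be an integer nearest to $-|K|^{-1}\sum_{k\in K}A_{kv}$. The* feud *generated by $K$ is the support $Q$ of $z$, equipped with the vector $z_Q=z$. A* defect *of $Q$ is a pair of distinct nodes $u,v$, at least one of them in $Q$, with $A_{uv}\ne-z(u)z(v)$.*

A feud can be arbitrarily large, but the following bounds do not depend on its size.

**Lemma 4.** *Barring a witness, all feuds $Q,Q'$ satisfy the following.*

1. *If $X\subseteq Q$ and $Y\subseteq V$ are disjoint and $|X|,|Y|\ge a$, then at most $|X||Y|/\tau$ defects of $Q$ join $X$ to $Y$.*
2. *The defects inside $Q$ form a graph of degeneracy less than $4a$.*
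3. *If $|Q\cap Q'|\ge a$, then $|Q'\setminus Q|<a$.*

**Peeling algorithm.** We maintain a family $\mathcal Q$ of feuds, any two of which share fewer than $a$ nodes. Item 2 is checked whenever a feud is added. A node may be peeled once a few feuds account for almost all its remaining neighbors. The central lemma says that such a node can always be found.

**Lemma 5.** *Given a nonempty $U\subseteq V$, one can in polynomial time find a $t$-witness, or enlarge $\mathcal Q$ and find a node $v\in U$ with a list $\mathcal L(v)\subseteq\mathcal Q$ such that:*

- *the list has at most $\tau$ feuds, and each contains $v$;*
- *fewer than $\tau^{18}$ nodes of $N(v)\cap U$ lie outside these feuds.*

**Algorithm 1** FeudPeel

**Input:** Signed graph $G$, integer $t\ge1$
**Output:** A $t$-witness (returned as soon as one is found) or a certificate

1. Set $U\leftarrow V$ and $\mathcal Q\leftarrow\emptyset$.
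2. While $U\ne\emptyset$, obtain $v$ and $\mathcal L(v)$ from Lemma 5, and remove $v$ from $U$.
3. For each $Q\in\mathcal Q$, let $\hat z_Q$ equal $z_Q$ on the nodes that list $Q$, and zero elsewhere.
4. Compute the residual $R$ of the vectors $\hat z_Q$. Order $V$ by repeatedly removing a node of least $|R|$-weighted degree.
5. Return the vectors $\hat z_Q$ and this ordering.

**Proposition 1.** *FeudPeel runs in polynomial time and returns a $t$-witness or a certificate of width at most $17\tau^{19}$.*

Theorem 1 follows by trying $t=1,2,4,\ldots$

## 6 CONCLUSION

Polarized cores obey an approximate version of the duality between cores and degeneracy orderings, once antagonistic cliques are subtracted. This yields a size-independent, certified guarantee for P-MEAN-2PC for all $p\le0$. Unless $\mathbf P=\mathbf{NP}$, the best exponent lies between $1/19$ and $1/3$, and no such guarantee survives small integer weights. Closing the gap is open. So is the empirical question of how narrow the certificates of real networks are.

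## REFERENCES

Anonymous. Polarized community detection in signed networks via quasi-arithmetic means. Submitted to ICLR, 2027.

S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 1998.

I. Balla, L. Hambardzumyan, and I. Tomon. Factorization norms and an inverse theorem for MaxCut. arXiv:2506.23989, 2025.

B. Berger. The fourth moment method. *SIAM J. Comput.*, 1997.

A. Bhaskara, M. Charikar, R. Manokaran, and A. Vijayaraghavan. On quadratic programming with a ratio objective. In *Proc. ICALP*, 2012.

F. Bonchi, E. Galimberti, A. Gionis, B. Ordozgoiti, and G. Ruffo. Discovering polarized communities in signed networks. In *Proc. CIKM*, 2019.

A. E. Brouwer and H. Van Maldeghem. *Strongly Regular Graphs*. Cambridge University Press, 2022.

M.-Y. Cao, J. H. Koolen, J.-Y. Liu, and Q. Yang. A structure theory for signed graphs with fixed smallest eigenvalue. arXiv:2602.20783, 2026.

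C. Carlson, A. Kolla, R. Li, N. Mani, B. Sudakov, and L. Trevisan. Lower bounds for Max-Cut in $H$-free graphs via semidefinite programming. *SIAM J. Discrete Math.*, 2021.

K. Chandrasekaran, C. Chekuri, M. R. Torres, and W. Zhu. On the generalized mean densest subgraph problem: Complexity and algorithms. In *Proc. APPROX*, 2024.

M. Charikar. Greedy approximation algorithms for finding dense components in a graph. In *Proc. APPROX*, 2000.

O. Gabber and Z. Galil. Explicit constructions of linear-sized superconcentrators. *J. Comput. Syst. Sci.*, 1981.

F. Gullo, D. Mandaglio, and A. Tagarelli. Polarized communities meet densest subgraph: Efficient and effective polarization detection in signed networks. *TKDD*, 2026.

V. Guruswami, P. Raghavendra, R. Saket, and Y. Wu. Bypassing UGC from some optimal geometric inapproximability results. *ACM Trans. Algorithms*, 2016.

A. J. Hoffman. On spectrally bounded graphs. In *A Survey of Combinatorial Theory*, 1973.

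O. Janzer, I. Tomon, and F. Yip. Tight bounds for positive discrepancy via eigenvalues. arXiv:2609.37961, 2026.

Z. Jin, A. Milojević, I. Tomon, and S. Zhang. From small eigenvalues to large cuts, and Chowla's cosine problem. arXiv:2509.03490, 2025.

H. K. Kim, J. H. Koolen, and J. Y. Yang. A structure theory for graphs with fixed smallest eigenvalue. *Linear Algebra Appl.*, 2016.

*MaxCut in $H$-free graphs and Chowla's cosine problem.* Preprint, arXiv:2612.45635.

E. Räty, B. Sudakov, and I. Tomon. Positive discrepancy, MaxCut, and eigenvalues of graphs. Preprint, 2023.

R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.

N. Veldt, A. R. Benson, and J. Kleinberg. The generalized mean densest subgraph problem. In *Proc. KDD*, 2021.

F. Yip. Lower bounds for the magnitude of the minimum eigenvalue of graphs with applications to MaxCut and Chowla's cosine problem. arXiv:2610.01657, 2026.

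## A PRELIMINARIES ON ROUNDING

**Proof of Lemma 1.** The function $F(x)=x^\top Ax-t\|x\|_1$ is affine in each coordinate on $[-1,0]$ and on $[0,1]$. We can thus move the coordinates into $\{-1,0,1\}$ one at a time without decreasing $F$. Deleting a selected node $u$ then changes $F$ by $t-2d_x^\pm(u)$. Delete nodes of balance at most $t/2$ while any exist. Since $F$ stays positive, the final vector is nonzero. □

**Proof of Lemma 2.** We recall the argument of Janzer et al. Starting from $x=0$, maintain $x\in[-1,1]^U$ with $x^\top(A-3tI)x\ge0$. Let $J=\{u\in U:|x_u|<1\}$.

If $A_J\not\preceq3tI$, Gaussian elimination gives an integer vector $w$ supported on $J$, of polynomial bit length, with $w^\top(A-3tI)w>0$. The form is convex along the line $x+\theta w$. Move in a direction in which it does not decrease, until another coordinate reaches $\pm1$. Each step multiplies the common denominator by an entry of $w$, so bit lengths stay polynomial.

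After at most $|U|$ steps, $A_J\preceq3tI$. If $|J|<|U|/2$, then $x^\top Ax\ge3t\|x\|_2^2>t|U|$, and $x$ is a witness. □

The next lemma is a bounded version of the neighborhood vectors used for MaxCut by Carlson et al. (2021).

**Lemma 6.** *Consider a loopless directed graph on $U$ with out-degrees at most $b$ and a sign $s_{ji}$ on each arc $j\to i$. Let $0<\eta\le1/(4\sqrt b)$, and let $\xi\in\{\pm1\}^U$ be uniform. Let $y_j$ be $\eta\sum_{i:\,j\to i}s_{ji}\xi_i$, clipped to $[-1,1]$. Then:*

1. *$s_{ji}\mathbb E[y_j\xi_i]\in[\eta/2,\eta]$ if $j\to i$, and $\mathbb E[y_j\xi_i]=0$ otherwise.*
2. *$|\mathbb E[y_jy_k]|\le\eta^2c_{jk}$, where $c_{jk}$ counts the common out-neighbors of $j$ and $k$. If all signs are positive, then $\mathbb E[y_jy_k]\ge0$.*

*Proof.* Changing $s_{ji}\xi_i$ from $-1$ to $1$ raises $y_j$ by an amount in $[0,2\eta]$. The amount is $2\eta$ when the other terms sum to at most $1/2$ in absolute value. By Chebyshev's inequality this has probability at least $3/4$, which gives item 1.

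For item 2, the case $j=k$ is immediate. For $j\ne k$, condition on the signs of the common out-neighbors. Then $y_j$ and $y_k$ become independent. Each conditional mean is an odd function of these signs and changes by at most $2\eta$ per flip. By the Efron–Stein inequality its second moment is at most $\eta^2c_{jk}$. Now apply Cauchy–Schwarz. With positive signs, both conditional means are odd nondecreasing functions of the same sum, so their product is nonnegative. □

Each of these expectations involves at most three independent sums of signs. It can be computed exactly, also after some signs are fixed. Hence the method of conditional expectations makes our uses of Lemma 6 deterministic.

We also use uniform 4-wise independent signs $\xi$, which have an explicit sample space of polynomial size. They satisfy (Berger, 1997)

$$\mathbb E|\langle c,\xi\rangle|\ge\|c\|_2/\sqrt3\qquad\text{for every vector }c.\tag{2}$$

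**Lemma 7.** *Let $P$ be a negative clique and let $H$ be disjoint from $P$. For $i\in H$, let $\bar A_i$ be the mean of $A_{ki}$ over $k\in P$. For $k\in P$, let $\mathrm{dev}(k)$ count the $i\in H$ with $|A_{ki}-\bar A_i|\ge1/2$. Barring a witness,*

$$\sum_{k\in P}\sqrt{\mathrm{dev}(k)}\le4t(|P|+|H|).$$

*Proof.* Take 4-wise independent signs $\xi$ on $H$. For $k\in P$ put $w_k=\sum_i(A_{ki}-\bar A_i)\xi_i$ and $y_k=\operatorname{sign}(w_k)$. Let $\bar y$ be the mean of $y$, and let $x=\xi+(y-\bar y\mathbf 1_P)/2$.

In $x^\top Ax$, the terms inside $H$ have mean zero. The terms inside $P$ have nonnegative sum, because $x$ sums to zero on $P$. The cross terms sum to $\sum_k|w_k|$. By (2), $\mathbb E[x^\top Ax]\ge\frac14\sum_k\sqrt{\mathrm{dev}(k)}$. Since $\|x\|_1\le|P|+|H|$, a violation yields a witness. □

## B PROOFS FOR THE ALGORITHM

**Proof of Lemma 3.** We begin with a spectral estimate, and then raise the density in three phases.

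*A tail bound.* Consider any subset of $S$ with $n\ge\tau^{13}$ nodes, and restrict $A$ to it. The matrix $M=\tau I-A$ is positive semidefinite. Write its eigenvalues as $n\mu_i$, so that $\sum_i\mu_i=\tau$. Let $\sigma(\lambda)=\sum_{\mu_i\ge\lambda}\mu_i$. Let $M_\lambda$ be the part of the spectral decomposition of $M$ with $\mu_i\ge\lambda$. It has trace $n\sigma(\lambda)$ and rank at most $\sigma(\lambda)/\lambda$.

Write $\circ$ for entrywise powers. The Schur product theorem gives

$$M_\lambda^{\circ3}\preceq M^{\circ3}=\tau^3I-A\preceq M+\tau^3I .$$

The matrix $M_\lambda^{\circ3}$ has rank at most $(\sigma(\lambda)/\lambda)^3$. By convexity, its trace is at least $n\sigma(\lambda)^3$. Taking traces over its range gives

$$n\sigma(\lambda)^3\le n\sigma(\lambda^3/4)+\Big(\frac{\sigma(\lambda)}{\lambda}\Big)^3\Big(\frac{n\lambda^3}4+\tau^3\Big).$$

Thus $\sigma(\lambda)^3\le2\sigma(\lambda^3/4)$ whenever $\lambda^3\ge4\tau^{-10}$. With $g(x)=\sigma(2x)/\sqrt2$, we get $g(x)^3\le g(x^3)$ whenever $x^3\ge\tau^{-10}$.

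For $0<x<1$, let $j\ge0$ be least with $x^{3^{j+1}}<\tau^{-10}$. Then

$$g(x)^{3^j}\le g(x^{3^j})\le\tau<x^{-3^{j+1}/10},$$

so $g(x)\le x^{-3/10}$. For $0<\lambda\le1$ we conclude that

$$\sigma(\lambda)\le2\lambda^{-3/10},\qquad\sum_{\mu_i<\lambda}\mu_i^2\le\int_0^\lambda\sigma(u)\,du\le3\lambda^{7/10}.\tag{3}$$

*Phase 1: constant density.* A *test set* of $S$ is a neighborhood within $S$, or the set of the $l$ nodes of largest degree within $S$, for some $l$. While some test set has a larger value of $\alpha(\cdot)\sqrt{|\cdot|}$, replace $S$ by it. Write $n$ and $\alpha$ for the final size and density. Then $\alpha\sqrt n\ge\tau^{6.5}$, so $n\ge\tau^{13}$ and $\alpha\ge1/\tau$. Every test set $X$ spans at most $\alpha\sqrt n\,|X|^{3/2}$ ordered adjacent pairs.

Let $d_1\ge d_2\ge\cdots$ be the degrees within $S$. The matrix $M^{\circ2}=\tau^2I+A^{\circ2}$ is positive semidefinite. Apply Cauchy–Schwarz for this form to the indicators of $S$ and of the top $l$ nodes:

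$$(ld_l)^2\le(\alpha\sqrt n\,l^{3/2}+\tau^2l)(\alpha n^2+\tau^2n)\le4\alpha^2n^{5/2}l^{3/2}.$$

So $d_l\le2\alpha n(n/l)^{1/4}$. Counting triangles through neighborhoods gives

$$|\operatorname{tr}A^3|\le\alpha\sqrt n\sum_ld_l^{3/2}=O(\alpha^{5/2}n^3).$$

Hence $\sum_i\mu_i^3=n^{-3}(n\tau^3+3\tau\alpha n^2-\operatorname{tr}A^3)=O(\alpha^{5/2})$.

On the other hand, $\sum_i\mu_i^2\ge\alpha$. Using (3) with $\lambda=(\alpha/6)^{10/7}$ gives $\sum_i\mu_i^3\ge\lambda\alpha/2=\Omega(\alpha^{17/7})$. Since $17/7<5/2$, we obtain $\alpha\ge\alpha_0$ for an absolute constant $\alpha_0>0$.

*Phase 2: almost all pairs negative.* Put $\varepsilon=1/200$ and $\gamma=\varepsilon\alpha_0^2/162$. By (3), for a suitable constant $\lambda$ the matrix $M_\lambda$ has rank $O(1)$ and $\|A+M_\lambda\|_F^2\le4\gamma n^2$.

At least $\alpha_0n/2$ nodes have degree at least $\alpha_0n/2$. For at least $\alpha_0n/4$ of them, the row of $A+M_\lambda$ has norm at most $4\sqrt{\gamma n/\alpha_0}$. The rows of $M_\lambda$ lie in a ball of radius $2\sqrt n$ in bounded dimension. By pigeonhole, $\Omega(n)$ of these nodes have rows of $M_\lambda$ within distance $\sqrt{\gamma n}$ of each other. For any two of them, the rows of $A$ satisfy

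$$\|A_u-A_v\|_1\le\|A_u-A_v\|_2^2\le81\gamma n/\alpha_0\le\varepsilon\deg(v).$$

By trying all $v$, we can therefore find a node with $\deg(v)\ge\alpha_0n/2$ for which

$$X=\{u:\langle A_u,A_v\rangle\ge(1-\varepsilon)\deg(v)\}$$

has $\Omega(n)$ nodes. Put $x=\mathbf 1_X/|X|$ and $y=A_v/\deg(v)$. Then $x^\top Ay\ge1-\varepsilon$ and $y^\top Ay\ge-1$. Also $(x+y)^\top A(x+y)\le\tau\|x+y\|_2^2\le\varepsilon$. Hence $x^\top Ax\le-1+3\varepsilon$.

On $X$, the matrix $D=A+\mathbf 1\mathbf 1^\top-I$ has entries in $\{0,1,2\}$ and mean at most $3\varepsilon$. Delete the nodes whose row mean exceeds $6\varepsilon$. This leaves $n'\ge|X|/2$ nodes. On them, $D$ has row means $r_u\le12\varepsilon\le1/16$. Let $r$ be the mean of the $r_u$.

*Phase 3: an exact clique.* On these $n'$ nodes, let $\Pi_0$ be the projection orthogonal to $\mathbf 1$. The matrix $T=\tau I-\Pi_0D\Pi_0$ is positive semidefinite. Its diagonal entries are at most $\tau+1$, and $T_{uv}\le r_u+r_v-D_{uv}$ for $u\ne v$.

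If $D_{uv}\ge1$, then $T_{uv}^3\le-D_{uv}/2$. Every other off-diagonal entry has $T_{uv}^3\le(r_u+r_v)/64$. Therefore

$$0\le\mathbf 1^\top T^{\circ3}\mathbf 1\le n'(\tau+1)^3-rn'^2/2+rn'^2/32 .$$

The pairs that are not negative edges thus form a graph of average degree $O(\tau^3)$. The greedy algorithm finds an independent set in it of size $\Omega(n'/\tau^3)\ge\tau^7$. □

**Proof of Lemma 4.** For items 1 and 2, switch so that $z=\mathbf 1_Q$. Let $D_{uv}=A_{uv}+z(u)z(v)$ for $u\ne v$, and let $D_{uu}=0$. On pairs meeting $Q$, the nonzero entries of $D$ are exactly the defects. Inside $Q$, the entries lie in $\{0,1,2\}$. Moreover,

$$x^\top Ax\ge x^\top Dx\qquad\text{whenever }\langle z,x\rangle=0.\tag{4}$$

*Item 1.* Deleting from one side a node with the fewest defects does not lower the proportion of defects. So we may assume $|X|=|Y|=a$. Let $W=X\cup Y$, and let $K$ generate $Q$.

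Apply Lemma 7 with $P=K$ and $H=W\setminus K$. By the definition of $z$, every defect between $K$ and $W$ is counted by $\mathrm{dev}$. Hence at least half of the nodes of $K$ have at most $256t^2$ defects to $W$. Choose a set $K'\subseteq K\setminus W$ of $2a$ such nodes.

Take 4-wise independent signs $\xi$ on $Y$. Let $y\in\{0,1\}^X$ indicate the nodes $u$ with $(D\xi)_u>0$. Put $x=y+\xi-c\mathbf 1_{K'}$, where $c\in[-1,1]$ is chosen so that $\langle z,x\rangle=0$.

We have $y^\top Dy\ge0$ and $\mathbb E[\xi^\top D\xi]=0$. The terms involving $K'$ total $O(t^2a)$ in absolute value. Let $n_u\le a$ count the defects from $u\in X$ to $Y$. By (2),

$$2\,\mathbb E[y^\top D\xi]=\sum_{u\in X}\mathbb E|(D\xi)_u|\ge\sum_{u\in X}\frac{n_u}{\sqrt{3a}} .$$

Since $\|x\|_1\le4a$, (4) yields a witness unless $\sum_un_u=O(t^2a^{3/2})$. This bound equals $O(t^2a^2/\tau^3)$, which is at most $a^2/\tau$.

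*Item 2.* Suppose the defect graph inside $Q$ has degeneracy $\Delta\ge4a$. Compute a set $U\subseteq Q$ on which it has minimum degree $\Delta$, and put $n=|U|$. We work within $U$. It spans at most $\Delta n$ defects, so $\mathbf 1^\top D\mathbf 1\le4\Delta n$.

Let $Y$ consist of the $a$ nodes of largest defect degree. By item 1 for $U\setminus Y$ and $Y$, the smallest of these degrees is at most $n/\tau+a$. Hence $n/\tau\ge3a$. It follows that $\Delta\le2n/\tau$, and that all nodes outside $Y$ have defect degree at most $2n/\tau$.

From each node draw $b=\lfloor\Delta/2\rfloor$ arcs of positive sign along defects to nodes outside $Y$. All in-degrees are at most $2n/\tau$. Apply Lemma 6 with $\eta=20t/b$, and put $w=\xi+y$. All correlations are nonnegative, so

$$\mathbb E[w^\top Dw]\ge\eta bn=20tn .$$

For each $j$ we also have

$$\sum_k\mathbb E[w_jw_k]\le(1+\eta b)(1+2\eta n/\tau)\le8\eta^2bn/\tau .$$

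Let $\bar w$ be the mean of $w$. Then $\mathbb E[\bar w\,\mathbf 1^\top Dw]\le4\Delta n\cdot8\eta^2b/\tau=O(t^2n/\tau)$. The vector $x=(w-\bar w\mathbf 1)/4$ lies in $[-1,1]^U$. By (4),

$$16\,\mathbb E[x^\top Ax]\ge\mathbb E[w^\top Dw]-2\,\mathbb E[\bar w\,\mathbf 1^\top Dw]\ge19tn .$$

This yields a witness.

*Item 3.* Consider a pair with one node in $Q\cap Q'$ and one in $Q'\setminus Q$. If it is an edge, it is a defect of $Q$. Otherwise it is a defect of $Q'$. If both sets had at least $a$ nodes, one of the two feuds would violate item 1. □

The next counting lemma ensures that different nodes make compatible choices of feuds.

**Lemma 8.** *Let $b\ge\tau^8$. Suppose each node of an ordered set $J$ lists at most $\tau$ feuds of $\mathcal Q$, which together contain all but at most $b$ of its later neighbors in $J$. Then for each $Q\in\mathcal Q$, at most $3b$ nodes of $Q\cap J$ do not list $Q$.*

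*Proof.* Let $Z$ be the set of these nodes. Every other feud of $\mathcal Q$ meets $Q$ in fewer than $a$ nodes. So each node of $Z$ has at most $b+\tau a$ later neighbors in $Z$. Nonadjacent pairs in $Z$ are defects, and there are at most $4a|Z|$ of them. Thus $\binom{|Z|}2\le(b+\tau a+4a)|Z|$, which gives $|Z|\le3b$. □

**Proof of Lemma 5.** Obtain $J\subseteq U$ from Lemma 2. We first cover the edges inside $J$, and then control all remaining edges at some node of $J$.

*Step 1: neighborhoods inside $J$ are dense.* Let $j\in J$, and let $F\subseteq N(j)\cap J$ have at least $\tau^2$ nodes. We claim that

$$\alpha(F)>2/\tau.\tag{5}$$

Otherwise, the vector $x=e_j+\frac{\tau}{4|F|}\sum_{u\in F}A_{ju}e_u$ has $\|x\|_2^2\le2$ and $x^\top Ax\ge\tau/2-\tau/8$. This contradicts $A_J\preceq3tI$.

*Step 2: provisional lists.* For each $j\in J$, build a list $\mathcal L'(j)$ in rounds. Continue while at least $\tau^{15}$ nodes of $N(j)\cap J$ lie outside the listed feuds.

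In a round, (5) and Lemma 3 give a negative clique $K$ of $\tau^7$ such nodes. Let $Q'$ be the feud it generates. If $Q'$ meets every member of $\mathcal Q$ in fewer than $a$ nodes, add it to $\mathcal Q$ and list it. Otherwise, list a member that meets $Q'$ in at least $a$ nodes. By Lemma 4(3), that member misses fewer than $a$ nodes of $K$. In either case, the feud $Q_i$ listed in round $i$ contains a set $K_i\subseteq K$ of $a$ nodes.

For $i<l$, the set $K_l$ is disjoint from $Q_i$. Every edge between $K_i$ and $K_l$ is therefore a defect of $Q_i$, and there are at most $a^2/\tau$ such edges. After $\tau$ rounds, $\bigcup_iK_i$ would have density at most $2/\tau$, contradicting (5). Hence $|\mathcal L'(j)|<\tau$.

Put $S_Q=\{j\in Q\cap J:Q\in\mathcal L'(j)\}$. By Lemma 8,

$$|(Q\cap J)\setminus S_Q|\le3\tau^{15}.\tag{6}$$

Let $\mathcal L(j)=\{Q:j\in S_Q\}$. If some $j\in J$ has fewer than $d=\tau^{18}$ neighbors in $U$ outside the feuds of $\mathcal L(j)$, we are done. Otherwise, draw arcs from every $j\in J$ to exactly $d$ such neighbors. Every arc that starts in $S_Q$ ends outside $Q$. We use these arcs to construct a witness.

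*Step 3: removing concentrated arcs.* By Lemma 4(2), greedy coloring splits each $S_Q$ into at most $4a$ classes without internal defects. Fix a class $P$, and switch so that it is a negative clique. Put $h=\tau^{10}$. Let $H$ be the set of nodes that receive at least $h$ arcs from $P$, and let $m_P$ count the arcs from $P$ to $H$. Then $H\cap Q=\emptyset$ and $|H|\le m_P/h$.

Suppose $H\ne\emptyset$, so that $|P|\ge h\ge a$. By Lemma 4(1), fewer than $a$ nodes of $H$ are adjacent to more than half of $P$. Every other $i\in H$ has $|\bar A_i|\le1/2$, so its arcs from $P$ are counted by $\mathrm{dev}$ in Lemma 7. A node $k$ sends at most $\min\{d,\mathrm{dev}(k)\}\le\sqrt{d\cdot\mathrm{dev}(k)}$ such arcs. Hence

$$m_P\le a|P|+4t\sqrt d\,\big(|P|+m_P/h\big).$$

Since $4t\sqrt d\le h/4$, we get $m_P\le h|P|$.

Delete these arcs simultaneously for all classes of all sets $S_Q$. Each node lies in at most $\tau$ classes, so at most $\tau h|J|$ arcs are deleted. The number of remaining arcs is therefore $m\ge d|J|/2\ge d|U|/4$. Every node now receives fewer than $h$ arcs from each class.

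*Step 4: rounding.* Fix a remaining arc $j\to i$. We count the neighbors $k$ of $j$ that also have a remaining arc to $i$. All of them lie in $J$, and they fall into three groups.

- Fewer than $\tau^{15}$ lie outside the feuds of $\mathcal L'(j)$.
- At most $3\tau^{16}$ lie in $Q\setminus S_Q$ for some $Q\in\mathcal L'(j)$, by (6).
- At most $\tau\cdot4a\cdot h=4\tau^{17}$ lie in $S_Q$ for some $Q\in\mathcal L'(j)$, by Step 3.

The total is at most $5\tau^{17}$. Apply Lemma 6 with $s_{ji}=A_{ji}$ and $\eta=1/(10\tau^{17})$, and put $x=(\xi+y)/2$. Then

$$4\,\mathbb E[x^\top Ax]\ge\eta m-5\tau^{17}\eta^2m=\frac{\eta m}2\ge\frac{\tau|U|}{80}>4t|U| .$$

This yields a witness. □

**Proof of Proposition 1.** There are $|V|$ calls to Lemma 5, and each creates at most $|V|^2$ feuds. So the running time is polynomial.

Suppose no witness is found. Let $T_Q$ be the set of nodes $v$ with $Q\in\mathcal L(v)$. Lemma 8, applied to the peeling order, gives $|Q\setminus T_Q|\le3\tau^{18}$. Fix any $W\subseteq V$. We bound the sum of $|R_{uv}|$ over the pairs in $W$. Let $c_{uv}$ count the sets $T_Q$ that contain both $u$ and $v$.

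If $c_{uv}=0$, then $R_{uv}=A_{uv}$. Charge such an edge to the endpoint $v$ that was peeled first. The other endpoint lies outside the feuds of $\mathcal L(v)$, or in $Q\setminus T_Q$ for some $Q\in\mathcal L(v)$. So $v$ is charged at most $\tau^{18}+3\tau^{19}$.

If $c_{uv}\ge1$, fix one $T_Q$ containing the pair. Then $|R_{uv}|$ is at most $c_{uv}-1$, plus $2$ if the pair is a defect of $Q$. For fixed $v$, the first terms sum to at most $\sum_u\binom{c_{uv}}2\le\tau^2a$. By Lemma 4(2), the defect terms total at most $8a\sum_Q|T_Q\cap W|\le8a\tau|W|$.

The whole sum is thus at most $4\tau^{19}|W|$. Every nonempty $W$ therefore has a node of weighted degree at most $8\tau^{19}$. The width is at most $\tau+16\tau^{19}$. □

**Proof of Theorem 1.** Run FeudPeel for $t=1,2,4,\ldots$ until it returns a certificate. This happens at the latest when $t\ge|V|$, since then no witness exists. If it happens at $t=1$, output a single edge, which has $k=1$. Otherwise, apply Lemma 1 to the previous witness to get $k>t/4$. In both cases the width is at most $17(4C_0k)^{19}$. The displayed inequalities follow from (1). □

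**Proof of Corollary 2.** Make all edges negative. For a solution $x$, the value $x^\top Ax$ is four times the amount by which its cut exceeds half of its induced edges. So $\mathrm{OPT}_0\le4s$. By the first step in the proof of Lemma 1, no witness exists for $t=\lceil4s\rceil$.

FeudPeel therefore returns a certificate. Its vectors have entries in $\{0,1\}$ by Definition 2. Take the sets $T_Q$ as the cliques. Their union differs from the graph only on pairs with $R_{uv}\ne0$. □

## C PROOFS OF THE HARDNESS RESULTS

We prove Theorems 2 and 3 with one construction and two lemmas. The first lemma gives a hard linear system, whose equations we enforce with negative cliques. The second gives a graph that has high polarity only when its nodes move together.

**Source problem.** A Label Cover instance is a biregular bipartite graph on $(V_L,V_R)$ with a map $\pi_{uv}:\Sigma\to\Sigma$ on each edge. A labeling satisfies the edge if $\pi_{uv}$ sends the label of $u\in V_L$ to the label of $v\in V_R$. For every $\varepsilon>0$ there is an alphabet $\Sigma$ for which it is **NP**-hard to distinguish satisfiable instances from those in which every labeling satisfies at most an $\varepsilon$ fraction of the edges (Arora et al., 1998; Raz, 1998). Encoding these constraints as linear equations follows Guruswami et al. (2016).

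A *system* consists of a set $\mathcal C$ of $n$ *cells*, a subset $O\subseteq\mathcal C$, and a list of *equations* $\zeta\in\{-1,0,1\}^{\mathcal C}$. The equations have three colors, and equations of one color have disjoint supports. Any two cells share at most one equation.

**Lemma 9.** *For every integer $k\ge1$, it is **NP**-hard to distinguish the following cases for a system.*

- *YES: Some nonzero $f\in\{-1,0,1\}^{\mathcal C}$ is orthogonal to all equations and has $\sum_{c\in O}f_c^2\ge\|f\|_1/3$.*
- *NO: Every $f\in[-1,1]^{\mathcal C}$ satisfies $\sum_{c\in O}f_c^2\le\|f\|_1/k+n^7\sum_\zeta\langle\zeta,f\rangle^2$.*

*Proof.* Put $\delta=1/(2k)$, $\ell=8/\delta^2$ and $\varepsilon=\delta^2/(5\ell)$. Introduce the following variables:

- a vector $\alpha_u\in\mathbb R^\Sigma$ for each $u\in V_L$;
- a scalar $\phi_{u,s}$ for each $u\in V_L$ and $s\in\{\pm1\}^\Sigma$;
- a vector $\beta_v\in\mathbb R^\Sigma$ for each $v\in V_R$;
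- a vector $\gamma_{\mathbf v}\in\mathbb R^{\Sigma^\ell}$ for each $\mathbf v\in V_R^\ell$.

For all $u,s,\mathbf v$, all edges $uv$, all $j\in\Sigma$ and all $r\le\ell$, impose

$$\phi_{u,s}=\langle s,\alpha_u\rangle,\qquad\beta_v(j)=\sum_{i\in\pi_{uv}^{-1}(j)}\alpha_u(i),\qquad\beta_{v_r}(j)=\sum_{\mathbf j:\,j_r=j}\gamma_{\mathbf v}(\mathbf j).\tag{7}$$

The cells are copies of the scalar coordinates. Let $w$ be the number of equations in (7). Each coordinate of $\alpha$ and $\phi$ gets $w$ copies. Let $W$ be a polynomially bounded multiple of $w|V_R|^\ell$ that is at least the total number of these copies. Each coordinate of $\beta$ gets $W/|V_R|$ copies, and these form $O$. Each coordinate of $\gamma$ gets $W/|V_R|^\ell$ copies. By enlarging $W$, we may assume that $n$ is large in terms of $k$.

Each equation in (7) uses its own private copies and has the first color. The copies of each coordinate are joined by a path of equality constraints, which alternate between the other two colors.

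*Completeness.* Given a satisfying labeling, let $\alpha,\beta,\gamma$ be the indicator vectors of the labels, and define $\phi$ by (7). Then $\sum_{c\in O}f_c^2=W$ and $\|f\|_1\le3W$.

*Soundness.* The NO inequality is immediate if $\|f\|_1\le\delta$, or if some $|\langle\zeta,f\rangle|\ge n^{-3}$. Assume neither holds. Then copies of one coordinate differ by at most $n^{-2}$. Give each coordinate the value of its first copy. The equations (7) then hold up to $o(1)$.

The first two families in (7) give $\|\alpha_u\|_1,\|\beta_v\|_1\le2$. Independently label $u$ by $i$ with probability at least $|\alpha_u(i)|/2$, and $v$ by $j$ with probability at least $|\beta_v(j)|/2$. An edge $uv$ is satisfied with probability at least $\|\beta_v\|_2^2/4-o(1)$. Hence $\mathbb E_v\|\beta_v\|_2^2\le5\varepsilon$.

Let $\rho$ be the fraction of nodes $v$ with $\|\beta_v\|_2>\delta$. Then $\rho\le1/\ell$. A random tuple $\mathbf v$ contains such a node with probability at least $\ell\rho/2$. In that case, the third family in (7) gives $\|\gamma_{\mathbf v}\|_1\ge\delta/2$. So $\mathbb E\|\gamma_{\mathbf v}\|_1\ge\delta\ell\rho/4=2\rho/\delta$. Since $\|\beta_v\|_2^2\le\|\beta_v\|_1\le2$, we obtain

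$$\mathbb E\|\beta_v\|_2^2\le\delta\,\mathbb E\|\beta_v\|_1+2\rho\le\delta\big(\mathbb E\|\beta_v\|_1+\mathbb E\|\gamma_{\mathbf v}\|_1\big).$$

Multiplying by $W$ and returning to the copies gives $\sum_{c\in O}f_c^2\le\delta\|f\|_1+3/n\le2\delta\|f\|_1$. □

Below, $\Pi$ denotes the orthogonal projection onto constant vectors in the relevant space.

**Lemma 10.** *In each case below there is a fixed finite set $\Omega$ with the following property. For every $\Lambda\ge2$, one can construct in time polynomial in $\Lambda$ a symmetric matrix $M$ indexed by $\mathbb Z_\Lambda^2\times\Omega$. It has row sums $k$, satisfies $M\preceq k\Pi+\nu I$, and vanishes between indices with the same $\Omega$-coordinate.*

1. *The entries lie in $\{-1,0,1\}$, $k=(q-1)(q^2+1)$ and $\nu=34q$, for a prime power $q\ge31$.*
2. *The entries are integers in $[-8,8]$, $k$ is any positive integer, and $\nu=17$.*

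*Proof.* There is an explicit 8-regular multigraph on $\mathbb Z_\Lambda^2$ with second eigenvalue at most $5\sqrt2$ (Gabber & Galil, 1981). Discard its loops. Greedily give each edge $e$ a color $\chi(e)\in\{1,\ldots,15\}$, so that edges sharing a node have different colors. Let $L_e$ be the Laplacian of the edge $e$, and let $L=\sum_eL_e$. Then $\frac12(I-\Pi)\preceq L\preceq16I$.

Suppose that $B,T_1,\ldots,T_{15}$ are adjacency matrices of simple graphs on $\Omega$, where $B$ is $k$-regular and

$$B\preceq k\Pi+\nu_0I,\qquad T_i\succeq2k\Pi-\nu_0I .$$

Define

$$M=I\otimes B-\sum_eL_e\otimes T_{\chi(e)} .$$

This matrix has row sums $k$ and the required zero entries. Moreover,

$$M\preceq k(I-2L)\otimes\Pi+17\nu_0I\preceq k\,\Pi\otimes\Pi+17\nu_0I .$$

For case 2, take $|\Omega|=2k$, $B=K_{k,k}$, every $T_i=K_{2k}$, and $\nu_0=1$.

For case 1, take $\Omega=\mathbb F_q^4$. Let $B$ join two distinct points when their difference is a zero of a fixed elliptic quadratic form. This is the affine polar graph $VO_4^-(q)$. It has degree $(q-1)(q^2+1)$, and its other eigenvalues are $q-1$ and $-(q^2-q+1)$ (Brouwer & Van Maldeghem, 2022).

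Next, view $\Omega$ as an affine plane of order $q^2$. It has $q^2+1\ge30q$ parallel classes. Give each color $i$ its own $2q$ classes, and let $T_i$ join distinct points that lie on a line of one of them. Then $T_i+2qI$ is a sum of $2q$ block matrices, each at least $q^2\Pi$ in the semidefinite order. So $\nu_0=2q$ works. The graphs $T_i$ are edge-disjoint and the edge coloring is proper, so every entry of $M$ lies in $\{-1,0,1\}$. □

**Construction.** Take $k,\nu,\Omega$ from Lemma 10 and a system from Lemma 9. Put $\Lambda=kn^7$. The node set is $\mathcal C\times\mathbb Z_\Lambda^2\times\Omega$, so each cell has $m=\Lambda^2|\Omega|$ nodes. Place a copy of $M$ on every cell of $O$.

Associate the three equation colors with the rows, the columns and the diagonals of $\mathbb Z_\Lambda^2$. For each equation $\zeta$, each of the $\Lambda$ lines $\lambda$ of its color, and each $\omega\in\Omega$, form the vector $z=\zeta\otimes\mathbf 1_\lambda\otimes e_\omega$. Join any two nodes $u,v$ in its support by an edge of sign $-z(u)z(v)$.

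Two nodes share at most one such support. For nodes in different cells, this holds because the cells share at most one equation. For nodes in the same cell, it holds because lines of different colors meet in one point. These edges join nodes with equal $\Omega$-coordinates, so they also avoid the edges of $M$. Hence no pair receives two edges.

**Proof of Theorems 2 and 3.** In the YES case, give every node of cell $c$ the value $f_c$. The resulting solution $x$ is orthogonal to all vectors $z$. Hence

$$x^\top Ax\ge mk\sum_{c\in O}f_c^2\ge\frac k3\|x\|_1 .$$

By Lemma 1, $\mathrm{OPT}_{-\infty}\ge k/6$.

In the NO case, let $x$ be any solution, and let $f_c$ be its mean on cell $c$. By Cauchy–Schwarz, the vectors $z$ of an equation $\zeta$ satisfy $\sum_z\langle z,x\rangle^2\ge m\Lambda\langle\zeta,f\rangle^2$. Each node lies in at most three supports. Therefore

$$x^\top Ax\le m\Big(k\sum_{c\in O}f_c^2-\Lambda\sum_\zeta\langle\zeta,f\rangle^2\Big)+(\nu+3)\|x\|_1 .$$

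By Lemma 9, the first term is at most $m\|f\|_1\le\|x\|_1$. So $\mathrm{OPT}_0\le\nu+4$.

Case 1 of Lemma 10 gives Theorem 2, since $k/6\ge q^3/7$ and $34q+4\le35q$. Case 2, applied with $6k$ in place of $k$, gives Theorem 3. □
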